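# Identifiability and Complexity Dichotomies for Causal Unit Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit selection seeks the characteristics that maximize a benefit function, which attaches benefits $\beta,\gamma,\theta,\delta$ to the four ways of responding to a binary treatment. Experiments determine this function in every model exactly when $\sigma=\beta+\delta-\gamma-\theta$ is zero, a condition known as gain equality. We show that the same condition governs the cost of optimizing it on Markovian models with binary variables and bounded in-degree.

On fully specified polytrees, an optimal unit can be found in polynomial time if $\sigma=0$, or if $\beta=\delta$ and $\gamma=\theta$. The problem is strongly NP-hard for every other benefit vector. We also classify all ratios of benefit functions. On fully specified models with arbitrary graphs that satisfy a Dobrushin condition, the threshold for polynomial-time additive approximation is exactly $|\sigma|/2$, unless P = NP. Finally, when only the graph and its conditional probabilities are known, maximizing the tight lower bound of a nonconstant benefit function is $\mathrm{NP}^{\mathrm{PP}}$-complete if $\sigma=0$ and $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-complete otherwise.

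**Keywords:** unit selection, structural causal models, identifiability, complexity dichotomies

## 1. Introduction

The causal hierarchy orders queries by the information needed to answer them. Observations do not determine the effects of interventions, and interventions do not determine counterfactuals (Bareinboim et al., 2022). Known results on computation suggest that the levels are much closer in cost. Han, Chen and Darwiche (2022) showed that a model of treewidth $w$ has a twin model of treewidth at most $2w+1$. Standard counterfactual queries are therefore tractable wherever treewidth makes ordinary inference tractable.

We ask whether this remains true when counterfactuals are used to make a choice. In the *unit selection problem* of Li and Pearl (2019), each individual is a responder, an always-taker, an always-denier or a contrarian with respect to a treatment. These types carry benefits $\beta,\gamma,\theta,\delta$, and one seeks the characteristics with the largest expected benefit. Li and Pearl showed that this *benefit function* can be obtained from experiments when

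$$\sigma=\beta+\delta-\gamma-\theta$$

is zero. They called this condition *gain equality*, and derived bounds for the remaining cases.

The computational study of the problem began with Huang and Darwiche (2023), who considered units described by many variables. They proved that unit selection on a fully specified structural causal model (SCM) is $\mathrm{NP}^{\mathrm{PP}}$-complete, as is classical MAP inference. They also gave an algorithm that is exponential in the constrained treewidth. This width can grow with the number of unit variables even on a tree. Later work used arithmetic circuits (Huang and Darwiche, 2024) and asked when missing parameters affect the optimal unit (Huang and Darwiche, 2026). These results do not tell us which objectives are hard to optimize, or whether being counterfactual has anything to do with it.

We answer both questions for every benefit function in three settings, and find the boundary at gain equality each time, with a single exceptional family on polytrees. The table assumes a nonconstant benefit function and Markovian models with binary variables and bounded in-degree. A unit is scored by its point value in a fully specified model, or by a tight bound computed from the graph and its conditional probabilities.

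| Models and task | Score | $\sigma=0$ | $\sigma\neq0$ |
|---|---|---|---|
| polytrees, exact | point or either bound | polynomial | strongly NP-hard, except polynomial if $\beta=\delta$ and $\gamma=\theta$ |
| weak dependence, additive error | point | polynomial for every fixed error | threshold $\lvert\sigma\rvert/2$ |
| weak dependence, additive error | either bound | polynomial for every fixed error | NP-hard below a positive constant |
| all graphs, exact | lower bound | $\mathrm{NP}^{\mathrm{PP}}$-complete | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-complete |

For example, Huang and Darwiche (2024) describe an advertising problem with benefits $(40,-10,-10,-60)$. On binary polytrees it can be solved in polynomial time for any number of unit variables. Changing the last benefit to $-61$ makes it NP-hard on the same models.

The closest earlier results concern non-causal models. Fagiuoli and Zaffalon (1998) propagate extreme probabilities through binary polytrees, and our polytree algorithms build on their recursion. MAP is NP-hard on binary polytrees (de Campos, 2011). Polytree-shaped limited memory influence diagrams are easy with binary variables and one value node, but hard with ternary variables or many value nodes (Mauá, de Campos and Zaffalon, 2013). Those reductions hide a number problem in a product of parameters, as our polytree reduction does. They are free to design the objective, whereas we must handle each fixed objective on one treatment and one outcome.

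Section 2 reviews the models and Section 3 defines the optimization problems. Section 4 treats polytrees, Section 5 treats approximation under weak dependence, and Section 6 treats arbitrary graphs. Section 7 concludes. The main text explains the constructions, and full proofs are in the appendix.

## 2. Counterfactual Queries on Markovian Models

A *Markovian SCM* has a directed acyclic *causal graph*, some of whose roots are the *unit variables* $\mathbf U$. Every other node $V$ is *endogenous* and has a random *mechanism* $f_V$, which maps the states of its parents to a state of $V$. Mechanisms are independent of each other and of $\mathbf U$. This is the usual definition, with each private exogenous variable replaced by the function it selects (Balke and Pearl, 1994). These private variables are not nodes of the graph.

The model is *fully specified* if the distribution of each mechanism is given. Its *conditional probability tables* (CPTs) record only the numbers $\Pr(f_V(\mathbf p)=v)$. All probabilities are rational, and $N$ denotes the input size. Nodes are binary unless stated otherwise, and have at most $\Delta$ parents for a fixed $\Delta\geq2$. A *polytree* is a causal graph whose undirected skeleton is a forest.

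Fix an endogenous treatment $X$, a different endogenous outcome $Y$, and a unit $\mathbf u$. The *response type* is the random function $x\mapsto Y_x$. If we encode states as $\pm1$, the four types are $x$ (responder), $+1$ (always-taker), $-1$ (always-denier) and $-x$ (contrarian). Each has the form $Ax+B$. We describe the distribution of the type by the *triple*

$$(a,b,c)=(\mathbb E A,\ \mathbb E B,\ \mathbb E|A|).$$

In the order just given, the four types have probabilities

$$\tfrac12(c+a),\qquad \tfrac12(1-c+b),\qquad \tfrac12(1-c-b),\qquad \tfrac12(c-a).$$

Distributions over types therefore correspond to points of the tetrahedron

$$\mathcal T=\{(a,b,c): |a|\le c\le 1-|b|\}.$$

Experiments reveal $a$ and $b$, because $\mathbb E\,Y_x=ax+b$. In particular, $a$ is the average effect of treatment on the probability of the outcome. The coordinate $c$ is the probability that treatment changes the outcome. Experiments on $X$ constrain it only through the inequalities defining $\mathcal T$ (Tian and Pearl, 2000).

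Composing two independent random types composes their triples:

$$(a,b,c)\circ(a',b',c')=(aa',\ ab'+b,\ cc'). \tag{1}$$

Similar product formulas underlie the mediation bounds of Dawid, Humphreys and Musio (2019). We also use the associative operation (1) on triples outside $\mathcal T$.

## 3. Objective Functions and Unit Selection

In these coordinates, the benefit function is

$$L=\tfrac12\big[(\gamma+\theta)+(\beta-\delta)\,a+(\gamma-\theta)\,b+\sigma c\big]. \tag{2}$$

Benefit functions are thus the affine functions on $\mathcal T$. We call an objective *identifiable* if it is a function of the experimental distributions of $Y$. A benefit function is identifiable precisely when $\sigma=0$.

**Definition 1 (Scores).** The *point score* $L(\mathbf u)$ is the value of (2) in a given fully specified model. Given only a causal graph and CPTs, the *lower score* $L^-(\mathbf u)$ and *upper score* $L^+(\mathbf u)$ are the minimum and maximum of $L(\mathbf u)$ over all Markovian SCMs with that graph and those CPTs. *Unit selection* asks for a unit that maximizes the chosen score.

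The objective is always fixed and has rational coefficients. The input consists of the model and the choice of $X$, $Y$ and $\mathbf U$. To cover conditional probabilities, we also consider a larger class of objectives.

**Definition 2 (Ratio objective).** A *ratio objective* is $\Phi=L_1/L_2$, where $L_1,L_2$ are linearly independent benefit functions and $L_2>0$ in the interior of $\mathcal T$. Its instances are fully specified models in which $L_2(\mathbf u)>0$ for every unit.

One example is the risk ratio $(1+a+b)/(1-a+b)$. If $X$ is a root, the probabilities of necessity and of sufficiency are also ratio objectives, equal to $(c+a)/(1+a+b)$ and $(c+a)/(1+a-b)$.

## 4. The Complexity of Unit Selection on Polytrees

We first classify objectives on binary polytrees. We then show why this is the class of graphs on which the classification matters.

### 4.1 Classifying Objective Functions

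A *comb* is a path $V_0\to V_1\to\cdots\to V_n$ in which each $V_i$ with $i\ge1$ has one further parent, a root $U_i$ with no other child. We take $X=V_0$ and $Y=V_n$, and the $U_i$ are the unit variables.

**Theorem 3.** *Let $\Phi=L_1/L_2$ be a ratio objective. Unit selection on binary polytrees takes polynomial time if one of the spaces*

$$\operatorname{span}\{1,a,b\},\qquad \operatorname{span}\{1,c\},\qquad \operatorname{span}\{a,c\}$$

*contains both $L_1$ and $L_2$. Otherwise it is strongly NP-hard, even on combs.*

The first space gives the identifiable objectives. The second gives those that depend only on whether treatment changes the outcome. The third gives those that depend only on the ratio of responders to contrarians.

Hence the risk ratio is easy to maximize. The probabilities of necessity, of sufficiency, and of necessity and sufficiency are all NP-hard to maximize. So is the probability of being a responder given that one is not a contrarian, which Huang and Darwiche (2023) suggested as an objective.

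In each easy case, the problem reduces to propagating the minimum and maximum of one number. For hardness, we build combs whose triples move along a curve parameterized by a product $s(\mathbf u)$ of factors chosen by the unit. For example, on the curve $(-s^2/4,\,0,\,s/2)$ the probability of a responder is $\frac18-\frac18(s-1)^2$. Reaching $1/8$ then requires a product equal to one. Appendix A shows that every objective outside the three spaces has a strict local maximum on some curve of this kind.

For benefit functions we obtain a dichotomy that also covers bounds (Appendix B).

**Corollary 4.** *Consider any of the scores $L,L^-,L^+$ on binary polytrees. Unit selection takes polynomial time if $\sigma=0$, or if $\beta=\delta$ and $\gamma=\theta$. Otherwise it is strongly NP-hard, with $\Delta=2$ for $L$ and $\Delta=8$ for $L^-$ and $L^+$.*

Suppose that P ≠ NP and that responders and contrarians have different benefits. A benefit function is then tractable on binary polytrees if and only if it is identifiable.

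More objectives become tractable if treatment is never harmful on average. The next theorem identifies all of them. Its algorithm uses planar convex hulls (Appendix C).

**Theorem 5.** *Consider fully specified binary polytrees in which $a(\mathbf u)\ge0$ for every unit. Unit selection takes polynomial time if $\sigma=0$, or if $\gamma=\theta$ and either*

$$\beta-\gamma\ge|\delta-\gamma|\qquad\text{or}\qquad\delta\le\beta\le\gamma.$$

*It is strongly NP-hard for every other benefit function.*

On these models one can efficiently maximize the share of responders, or minimize the share of contrarians. Trading the two off with benefits $(1,0,0,-2)$ remains NP-hard.

### 4.2 The Limits of Structural Restrictions

One might hope to make a hard objective easy by restricting the graph in some other way. Call a class of causal graphs *closed* if it is preserved under deleting nodes, deleting edges, and bypassing a node that has one parent and one child.

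**Corollary 6.** *Let $\mathcal G$ be a closed class of bounded in-degree, and let $\Phi$ be a hard objective in Theorem 3. Either the number of root ancestors of a node is bounded throughout $\mathcal G$, or unit selection for $\Phi$ is strongly NP-hard on $\mathcal G$.*

In the first case only a constant number of units need to be compared. So for these objectives, unless P = NP, a closed class can be tractable only when enumerating units already suffices. In the other direction, the easy cases do not survive an increase in cardinality or treewidth.

**Corollary 7.** *For every nonconstant benefit function and each of the three scores, unit selection is strongly NP-hard on polytrees whose nodes other than $X$ and $Y$ may be ternary. The same holds on binary models whose skeleton has treewidth two.*

Both corollaries are proven in Appendix D. The ternary case parallels the known result for influence diagrams. For $\Delta\geq 8$, Corollaries 4 and 7 classify every benefit function under every bound on cardinality and skeleton treewidth.

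## 5. Approximating Unit Selection under Weak Dependence

The hardness results above concern exact optimization. A benefit function on a fully specified polytree of bounded cardinality can be approximated by applying the scheme of Mauá, de Campos and Zaffalon (2012) to the twin model. We now exhibit a separation that survives approximation. The graph will be arbitrary, and the CPTs will satisfy a directed form of the condition of Dobrushin (1968).

**Definition 8 (Contracting model).** The *influence* of a parent $P$ on $V$ is the largest total variation distance between two rows of the CPT of $V$ that differ only in the state of $P$. A model is *$\lambda$-contracting* if the influences on each endogenous node sum to at most $\lambda$.

We fix a rational $\lambda$ with $0<\lambda<1$. A unit has *error* $\varepsilon$ if its score is within $\varepsilon$ of the maximum.

**Theorem 9.** *Consider a benefit function on $\lambda$-contracting binary models.*

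1. *For each of the three scores and every $\varepsilon>0$, a unit of error $|\sigma|/2+\varepsilon$ can be found in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(N)$.*
2. *If $\sigma\ne0$, achieving any constant error below $|\sigma|/2$ is NP-hard for the point score. This holds even when every CPT is uniform.*
3. *If $\sigma\neq0$, achieving any constant error below $\lambda|\sigma|/4$ is NP-hard for the lower and upper scores.*

The algorithm in part 1 ignores $c$ and reads only the CPTs. By part 2, access to the full SCM does not improve its worst-case guarantee, unless P = NP. In the hard models, the endogenous nodes that are not intervened on are always independent fair coins. All of the difficulty lies in how two worlds differ. The proof is in Appendix E.

The dichotomy in this setting extends well beyond benefit functions. Let $X$ have $m\geq2$ states, let $Y$ have $k\geq2$ states, and put $d=\max(m,k)$. Let $\Phi$ be any rational function of the probabilities of the $k^m$ response types, with no pole where all these probabilities are positive.

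**Theorem 10.** *Consider fully specified $\lambda$-contracting models in which nodes have at most $d$ states, CPT entries are at least $1/(2d)$, and every response type has positive probability for every unit. If $\Phi$ is identifiable, a unit of error $\varepsilon$ can be found in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(N)$. Otherwise there is an $\varepsilon>0$ for which achieving error $\varepsilon$ is NP-hard.*

This covers the nonbinary benefit functions of Li and Pearl (2022) and all conditional probabilities among response types. See Appendix F for the proof.

## 6. The Complexity of Unit Selection with Bounds

We finally drop the restrictions on graph and CPTs, keeping only binary nodes and bounded in-degree. The decision problem asks whether some unit has a score above a given rational threshold.

**Theorem 11.** *Fix a nonconstant benefit function. The decision problem is $\mathrm{NP}^{\mathrm{PP}}$-complete for $L$ and $L^+$. For $L^-$, it is $\mathrm{NP}^{\mathrm{PP}}$-complete if $\sigma=0$ and $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-complete otherwise.*

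The statement for $L$ is essentially that of Huang and Darwiche (2023). The new part is the extra quantifier for $L^-$. Maximin queries in credal networks have a similar alternation (de Campos and Cozman, 2005), but there the adversary changes the CPTs. Here the CPTs are known, so the adversary's choices have no effect on any single world. The reduction in Appendix G reads those choices by comparing two worlds.

## 7. Conclusion

Gain equality was introduced as a condition under which experiments suffice for unit selection. We showed that it is also a computational boundary for Markovian models of bounded in-degree. It separates polynomial time from NP-hardness on binary polytrees, apart from one exceptional family. Its violation determines the best achievable error for the point score under weak dependence. It also decides the complexity class of selecting by lower bounds on arbitrary graphs.

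Our algorithms assume one treatment, one outcome and no hidden confounders. We have not classified objectives with several treatment variables, or nonlinear objectives on polytrees other than ratios.

## Appendix A. Proof of Theorem 3

For a real number $\tau$, write

$$L_1-\tau L_2=\alpha a+\kappa b+\omega c-\nu. \tag{3}$$

The coefficients $\alpha,\kappa,\omega,\nu$ are affine functions of $\tau$. The three spaces of the theorem correspond to $\omega\equiv0$, to $\alpha\equiv\kappa\equiv0$, and to $\kappa\equiv\nu\equiv0$.

### A.1 The Tractable Cases

**Lemma 12.** *Given a binary polytree instance, one can compute in polynomial time lists $O_1,\dots,O_n\subset\mathcal T$, each of size at most $2^\Delta$, with the following properties. Every composition $g_n\circ\cdots\circ g_1$ with $g_i\in O_i$ is the triple of a unit, which can be recovered efficiently. One of these compositions maximizes $\Phi$ over all units.*

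*Proof.* Delete the edges into $X$ and keep only $Y$ and its ancestors. If $X$ is not among them, add it as a parent that $Y$ ignores. The result is a tree directed toward $Y$. Let $X=V_0\to\cdots\to V_n=Y$ be its path from $X$ to $Y$.

Consider an endogenous node $W$ off this path. Its parents are independent given $\mathbf u$, so $\Pr(W=1\mid\mathbf u)$ is affine in the probability of each parent. These probabilities depend on disjoint sets of unit variables. The minimum and maximum for $W$ are therefore attained with each parent at its own minimum or maximum. We compute them from the roots toward $Y$, along with instantiations that attain them.

For $i\geq1$, the mechanism of $V_i$ and its off-path parents define a random map from $V_{i-1}$ to $V_i$. These maps are independent. If their triples are $g_1,\dots,g_n$, the triple of the unit is $g_n\circ\cdots\circ g_1$. This triple is affine in the probability of each off-path parent.

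With the other such probabilities fixed, $\Phi$ is a ratio of two affine functions whose denominator is positive at both extremes. It is therefore monotone between them. Hence some optimal unit puts every off-path parent at an extreme. Let $O_i$ list the resulting values of $g_i$. ∎

Consider a recursion $t_i=A_it_{i-1}+B_i$ in which $A_i$ and $B_i$ depend only on the choice from $O_i$. The extreme values of $t_i$ arise from extreme values of $t_{i-1}$. We can thus compute the minimum and maximum of $t_n$, with witnesses, in polynomial time.

Some unit has $\Phi\ge\tau$ if and only if (3) is nonnegative for some unit. We test this as follows.

- If $\omega\equiv0$, use $t_0=\alpha$ and $t_i=a_it_{i-1}+\kappa b_i$. Then $t_n=\alpha a+\kappa b$ by (1).
- If $\alpha\equiv\kappa\equiv0$, use $t_0=1$ and $t_i=c_it_{i-1}$. Then $t_n=c$.
- If $\kappa\equiv\nu\equiv0$, then $L_2>0$ and $|a|\le c$ force $c>0$. Use $t_0=1$ and $t_i=(a_i/c_i)t_{i-1}$. Then (3) has the sign of $\alpha t_n+\omega$.

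The values of $\Phi$ are rationals of polynomial bit length. Binary search on $\tau$ therefore finds an optimal unit after polynomially many tests.

### A.2 The Hard Cases

**Lemma 13.** *Suppose none of the three spaces contains both $L_1$ and $L_2$. There are a rational interior point $g_*=(a_*,b_*,c_*)$ of $\mathcal T$ with $a_*\neq0$, integers $p,r$ and a rational $q$ such that $\Phi$ has a strict local maximum at $s=1$ along the curve*

$$g(s)=\big(a_*s^p,\ \ b_*+q(s^p-1),\ \ c_*s^r\big).$$

*Proof.* For a candidate $g_*$, take $\tau=\Phi(g_*)$. Along the curve, (3) equals

$$A(s^p-1)+C(s^r-1),\qquad\text{where } A=\alpha a_*+\kappa q\ \text{ and }\ C=\omega c_*.$$

Let $(p,r)$ be a positive multiple of $(C,-A)$ with integer entries. At $s=1$, the first derivative with respect to $\ln s$ is $Ap+Cr=0$. The second is $Ap^2+Cr^2$, a positive multiple of $AC(A+C)$. Since $L_2(g_*)>0$, it suffices to arrange

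$$AC(A+C)<0. \tag{4}$$

We know that $\omega\not\equiv0$, and we consider two cases.

**Case $\kappa\not\equiv0$.** Only finitely many $\tau$ satisfy $\kappa\omega=0$, and each level set of $\Phi$ lies in a plane. We can therefore choose $g_*$ with $a_*>0$ and $\kappa\omega\neq0$. Now $C\ne0$, and $q$ can give $A$ any rational value. Take $A=-C/2$ if $C>0$, and $A=C$ if $C<0$.

**Case $\kappa\equiv0$.** Here $\alpha\not\equiv0$ and $\nu\not\equiv0$, so $F=\alpha\omega\nu$ is a nonzero polynomial in $\tau$. Take $q=0$. Then $A+C=\nu$, and (4) becomes

$$a_*\,F(\Phi(g_*))<0.$$

If $F(\Phi)\ne0$ at some interior point with $a=0$, a nearby rational point with the appropriate sign of $a$ satisfies this inequality.

Otherwise, $\Phi$ takes finitely many values on the connected set of interior points with $a=0$. It is then a constant $\tau_0$ there. This gives $L_1-\tau_0L_2=\alpha_0a$, and $\alpha_0\ne0$ by linear independence. Both $\omega$ and $\nu$ are therefore nonzero multiples of $\tau-\tau_0$. It follows that $F$ has the same nonzero sign on both sides of $\tau_0$, close to $\tau_0$. Since $\Phi-\tau_0=\alpha_0a/L_2$, we can again take a point with small nonzero $a$ of the appropriate sign. ∎

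We reduce from Exact Cover by 3-Sets, using the encoding by primes familiar from Subset Product (Garey and Johnson, 1979). Let $n$ be the number of sets plus the number of elements. We may assume that $n$ is large. All constants below depend only on $\Phi$.

*Factors.* The interval $[n^5,2n^5]$ contains at least $n^4$ primes. Split it into $n^2$ equal parts, one of which must contain at least $n+1$ primes. From that part choose distinct primes $P_0$ and $P_e$, one for each element $e$. The numbers $z_e=P_e/P_0$ are multiplicatively independent and equal $1+O(n^{-2})$.

We create $n$ steps, each with a unit variable $U_i$ and a factor $s_i$. For the step of a set $S$, the variable $U_i$ chooses between $s_i=1$ and $s_i=\prod_{e\in S}z_e$. For the step of an element $e$, we have $s_i=1/z_e$ regardless of $U_i$. The product $s(\mathbf u)=\prod_i s_i$ is always $1+O(1/n)$. It equals one exactly when the chosen sets form an exact cover.

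*Mechanisms.* Define

$$h(s)=\big(s^p,\ (q/a_*)(s^p-1),\ s^r\big),\qquad K(t)=(t^2,0,t).$$

By (1), we have $h(s)\circ h(s')=h(ss')$, $K(t)\circ K(t')=K(tt')$ and $g_*\circ h(s)=g(s)$. The triples $h(s_i)$ may lie outside $\mathcal T$, and we use $K$ to move them inside.

Fix a rational $t_*\in(0,1)$ so close to one that $g_*\circ K(1/t_*)$ is interior to $\mathcal T$. Put $t_i=1-(1-t_*)i/n$ for $0\le i\le n$, and let

$$g_i=K(t_i)\circ h(s_i)\circ K(1/t_{i-1})\quad(1\le i\le n),\qquad g_{n+1}=g_*\circ K(1/t_*).$$

If $s_i=1$, then $g_i=K(t_i/t_{i-1})$, which satisfies the inequalities of $\mathcal T$ with slack $\Omega(1/n)$. The actual factor $s_i$ changes $g_i$ by $O(n^{-2})$. Hence every $g_i$ lies in $\mathcal T$.

Build a comb with $n+1$ steps in which the map from $V_{i-1}$ to $V_i$ has triple $g_i$. The maps for the two states of $U_i$ are drawn independently, and the last unit variable has no effect. The composition telescopes:

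$$g_{n+1}\circ\cdots\circ g_1=g_*\circ h(s(\mathbf u))=g(s(\mathbf u)).$$

For large $n$ this triple is interior, and $s(\mathbf u)$ lies in the neighborhood supplied by Lemma 13. So some unit has $\Phi\ge\Phi(g_*)$ if and only if there is an exact cover. All probabilities in the model have polynomially bounded numerators and denominators, which proves strong NP-hardness. ∎

## Appendix B. Proof of Corollary 4

Constant benefit functions are trivial. For the others, the claim about the point score is Theorem 3 with $L_2=1$. We turn to the bounds.

If $\sigma=0$, all three scores coincide, and we may use any SCM with the given CPTs.

Suppose $\beta=\delta$ and $\gamma=\theta$, so that $L$ is affine in $c$. In the notation of Lemma 12, $c=\prod_i c_i$ with

$$c_i=\sum_{\mathbf w}\Pr(\mathbf w\mid\mathbf u)\,\Pr\big(f_{V_i}(+1,\mathbf w)\ne f_{V_i}(-1,\mathbf w)\big).$$

Here $\mathbf w$ ranges over the states of the off-path parents, and the CPTs determine $\Pr(\mathbf w\mid\mathbf u)$.

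Two binary variables with success probabilities $p,p'$ can be coupled to disagree with any probability from $|p-p'|$ to $\min(p+p',2-p-p')$, and with no other. These couplings can be chosen separately for each $i$ and $\mathbf w$. One compatible SCM therefore minimizes $c$ for all units at once, and another maximizes it. We apply the point-score algorithm to the appropriate one.

For hardness, modify the comb of Appendix A.2. Any distribution over four maps can be sampled from three independent biased coins. Give each $V_i$ six such coins as additional endogenous parents, three for each state of $U_i$, and make its CPT deterministic. The graph is a polytree with in-degree eight. Every compatible SCM yields the same triple as the comb, so $L^-=L^+=L$. ∎

## Appendix C. Proof of Theorem 5

The case $\sigma=0$ is covered by Corollary 4, so assume $\sigma\ne0$. In the reduction of Appendix A.2, every unit has an average effect with the sign of $a_*$. That reduction thus applies whenever (4) holds with $a_*>0$. If $\gamma\ne\theta$, the first case of Lemma 13 provides such a point.

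Now let $\gamma=\theta$, and shift all benefits so that both are zero. Then $2L=\alpha a+\sigma c$ with $\alpha=\beta-\delta$. The two tractability conditions become

$$\text{(i) }\ \alpha\ge0,\ \sigma>0\qquad\text{and}\qquad\text{(ii) }\ 0\le\alpha\le-\sigma.$$

*Hardness.* For $a_*>0$, condition (4) reads $\alpha\sigma(\alpha a_*+\sigma c_*)<0$. If neither (i) nor (ii) holds, then either $\alpha<0$ or $\alpha>-\sigma>0$. In the first case take $a_*/c_*$ close to zero, and in the second take it close to one.

*Algorithm.* Apply Lemma 12. Every unit has $a\ge0$, so $a=\prod_i|a_i|$. Replace each option $(a_i,b_i,c_i)$ by a rational point $(x_i,y_i)$ with $x_i\le y_i\le0$ such that $e^{x_i}$ and $e^{y_i}$ are within $2^{-B}$ of $|a_i|$ and $c_i$. This can be done in time polynomial in $B$ and $N$.

For every choice of options, the function

$$F(x,y)=\alpha e^x+\sigma e^y$$

evaluated at $\sum_i(x_i,y_i)$ is within $O(n2^{-B})$ of $2L$. Distinct values of $L$ differ by at least $2^{-\mathrm{poly}(N)}$. For a suitable polynomial $B$, a choice that maximizes $F$ therefore maximizes $L$.

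In case (i), $F$ is convex. In case (ii), $F\le0$ on the half-plane $x\le y$. For $t\ge0$, the set where $F\le-t$ is given by

$$y\ge\ln\big((\alpha e^x+t)/|\sigma|\big),$$

and this set is convex. In both cases $F$ is quasiconvex on the half-plane, so its maximum is attained at a vertex of the convex hull of the possible sums.

This hull is a Minkowski sum of $n$ polygons. It has at most $n2^\Delta$ vertices, which can be listed with their choices by sorting the edges by direction; compare Onn and Rothblum (2004). We evaluate $L$ exactly on these choices and return the best. ∎

## Appendix D. Proofs of Corollaries 6 and 7

*Corollary 6.* Suppose a node has $M$ root ancestors. Delete nodes and edges to obtain a tree, directed toward this node, that contains all of them. The tree has at least $M$ leaves and in-degree at most $\Delta$. Some directed path in it therefore contains at least $\log_\Delta M$ nodes with two or more parents.

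Keep this path and one extra parent for each such node. Bypass the other interior nodes of the path, and discard whatever follows the last such node. The result is a comb. If $M$ is unbounded, $\mathcal G$ contains every comb, and Theorem 3 applies. ∎

*Corollary 7.* By Theorem 3, maximizing $(c-a)/2$ on combs is strongly NP-hard. Take such a comb, and let $A_i\in\{-1,0,1\}$ be the slope of its $i$th random map. We construct a binary node $Z$ for which $\Pr(Z=1\mid\mathbf u)$ is an increasing affine function of $c-a$.

With ternary nodes, use the chain $D_0=1$, $D_i=A_iD_{i-1}$, where $D_i$ has parents $D_{i-1}$ and $U_i$. Let $Z=1$ exactly when $D_n=-1$. This event has probability $(c-a)/2$.

With binary nodes, use two $\pm1$-valued chains that start at $1$ and share the unit variables. Step $i$ flips the first chain with probability $(1-a_i)/2$ and the second with probability $(1-c_i)/2$. Their final means are $a$ and $c$. Let $Z$ be, with equal probability, the end of the second chain or the negated end of the first. The skeleton is a subdivided ladder, which has treewidth two.

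Finally, add a root $X$ and a node $Y$ with parents $X$ and $Z$. Let $Y$ follow a response type of largest benefit if $Z=1$, and one of smallest benefit otherwise. All three scores coincide and are increasing affine functions of $\Pr(Z=1\mid\mathbf u)$. ∎

## Appendix E. Proof of Theorem 9

**Part 1.** Let $\operatorname{dist}(V)$ be the length of a shortest directed path from $V$ to $Y$. Fix a unit, an intervention on $X$ and an integer $R\geq1$. Form a truncated model by setting every node at distance $R$ to a fixed constant and discarding more distant nodes.

Couple the original and truncated models in topological order, using an optimal coupling at each node. Unit variables and $X$ agree if their distance is below $R$. For any other node $V$ with distance below $R$, the triangle inequality gives

$$\Pr(V\text{ differs})\le\sum_P \operatorname{influence}(P,V)\,\Pr(P\text{ differs}).$$

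A parent of $V$ has distance at most $\operatorname{dist}(V)+1$. Induction in topological order yields $\Pr(V\text{ differs})\le\lambda^{R-\operatorname{dist}(V)}$. Truncation thus changes each experimental distribution of $Y$ by at most $\lambda^R$, for every unit.

Take $R=O(\log(1/\varepsilon))$, so that the truncated model has $\mathrm{poly}(1/\varepsilon)$ nodes. Exhaustive search on it maximizes the part of (2) that does not involve $c$, to within $\varepsilon$. Under each score, the remaining term lies between $0$ and $\sigma/2$. It adds at most $|\sigma|/2$ to the error.

**Part 2.** We now write states as elements of $\mathbb Z_m$, with $m=2$. A CNF formula $\varphi(\mathbf u)$ has a deterministic branching program of linear size, and so does its negation. Each non-sink vertex of the program tests a unit variable and has one outgoing edge for each of its states. Call an edge *open* if it agrees with $\mathbf u$.

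We simulate the program while masking every value, in the spirit of Kilian (1988). Create a node $W_v$ for each vertex and a node $W_e$ for each edge. The node of the start vertex is $X$. For an edge $e$ leaving $v$, and for a vertex $v$ other than the start, set

$$W_e=[e\text{ is open}]\,W_v+\xi_e,\qquad W_v=\sum_{e\text{ into }v}W_e+\xi_v.$$

Each $\xi$ is private uniform noise in $\mathbb Z_m$. Long sums are computed two terms at a time, with fresh noise at each step. The in-degree is then two, and all CPTs are uniform once we make $X$ uniform.

Under the intervention $X=x$, the coefficient of $x$ in $W_v$ is the number of open paths from the start to $v$. For the node $W$ of the accepting sink, we get

$$W_x=[\text{the program accepts }\mathbf u]\cdot x+\xi, \tag{5}$$

where the random offset $\xi$ does not depend on $x$.

Take $Y=W$. Then $a=b=0$, while $c$ is one on accepted units and zero on rejected units. Use the program for $\varphi$ if $\sigma>0$ and for $\neg\varphi$ if $\sigma<0$. Satisfying units now score $|\sigma|/2$ more than all others. An algorithm with smaller error finds a satisfying assignment whenever one exists.

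**Part 3.** Put $\eta=\lambda/2$. In the graph above, replace each $W_e$ by a path of $\ell$ nodes. Each of them has as parents its predecessor and the tested unit variable. Its CPT gives state $1$ probability $1/2$ if $e$ is open and $1/2-\eta$ otherwise. The other CPTs remain uniform.

Suppose the program accepts $\mathbf u$. In one compatible SCM, each node along the accepting path equals its predecessor plus a fair coin under $\mathbf u$. In that SCM, $W_0\ne W_1$ with probability one.

Suppose the program rejects $\mathbf u$, and consider any compatible SCM. A node other than $X$ can differ between the two worlds only if a parent does. So if $W_0\neq W_1$, all $\ell$ nodes of some edge that is not open must differ.

Condition on the values of all earlier nodes in both worlds. A node of such an edge equals $1$ with probability $1/2-\eta$ in each world, so it differs with probability at most $1-2\eta$. If the program has $E$ edges, it follows that

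$$\Pr(W_0\ne W_1)\le\zeta:=E(1-2\eta)^\ell.$$

Taking $\ell=O(\log E)$ makes $\zeta$ smaller than any given positive constant.

Depending on the sign of $\sigma$, each bound uses either the largest or the smallest compatible value of $c$.

- *Largest value.* Take $Y=W$, so $a=b=0$. The largest $c$ is one on accepted units and at most $\zeta$ on rejected units.
- *Smallest value.* Give $Y$ parents $X$ and $W$, with $\Pr(Y=1\mid x,w)=\frac12+\eta\,[x\ne w]$. Since $W$ is uniform in each world, $a$ and $b$ do not depend on the unit. On an accepted unit, $[X\neq W]$ can be made equal in the two worlds. Letting the mechanism of $Y$ depend only on this bit gives $c=0$. On a rejected unit, $W_0=W_1$ with probability at least $1-\zeta$. The two conditional distributions of $Y$ then differ by $\eta$, so $c\ge\eta(1-\zeta)$.

Both models are $\lambda$-contracting. The scores of accepted and rejected units are separated by at least $\lambda|\sigma|(1-\zeta)/4$. Choosing between $\varphi$ and $\neg\varphi$ so that satisfying units score higher completes the reduction. ∎

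## Appendix F. Proof of Theorem 10

For a distribution $\mu$ over response types, let $\mu^\times$ be the product of its $m$ marginals. These marginals are the experimental distributions of $Y$. Hence $\Phi$ is identifiable exactly when $\Phi(\mu)=\Phi(\mu^\times)$ for all positive $\mu$.

Suppose this identity holds. Then $\Phi$ is a Lipschitz function of the marginals on the compact convex set where all their entries are at least $1/(2d)$. The marginals of both the given and the truncated model lie in that set. The truncation argument of Appendix E does not use binary states, so it gives the claimed algorithm.

Otherwise, $\Phi(\mu)-\Phi(\mu^\times)$ is a nonzero rational function. It is therefore nonzero at rational points arbitrarily close to the uniform distribution. Fix such a point $\mu$.

Construct $W$ over $\mathbb Z_m$ as in part 2 of Appendix E. Give $Y$ parents $X$ and $W$. Its mechanism draws $m$ independent response types $\rho_0,\dots,\rho_{m-1}$ from $\mu$ and returns

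$$Y=\rho_{W-X}(X).$$

By (5), an accepted unit has $Y_x=\rho_\xi(x)$, so its response type has distribution $\mu$. A rejected unit has $Y_x=\rho_{\xi-x}(x)$. These indices are distinct for distinct $x$, so the distribution is $\mu^\times$.

The rows of the CPT of $Y$ are marginals of $\mu$, and all other CPTs are uniform. The model thus satisfies the hypotheses when $\mu$ is close enough to uniform. Choosing between $\varphi$ and $\neg\varphi$ as before shows that any error below $|\Phi(\mu)-\Phi(\mu^\times)|$ is NP-hard to achieve. ∎

## Appendix G. Proof of Theorem 11

We use two complete problems about Boolean circuits $\varphi$, in which $\mathbf r$ is a uniformly random string (Wagner, 1986; Torán, 1991).

- Deciding whether $\exists\mathbf u:\ \Pr_{\mathbf r}[\varphi(\mathbf u,\mathbf r)=1]>1/2$ is $\mathrm{NP}^{\mathrm{PP}}$-complete.
- Deciding whether $\exists\mathbf u\,\forall\mathbf z:\ \Pr_{\mathbf r}[\varphi(\mathbf u,\mathbf z,\mathbf r)=1]>1/2$ is $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-complete.

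*Membership.* A point score can be computed in polynomial time with a PP oracle. The mechanism distributions compatible with a CPT form a polytope of bounded dimension, whose vertices have polynomial bit length. The score is affine in each mechanism distribution, so both bounds are attained by choosing one vertex per node.

For $L$, we guess a unit. For $L^+$, we guess a unit and the vertices. For $L^-$, we guess a unit and quantify universally over the vertices. If $\sigma=0$, any one choice of vertices suffices.

*Hardness for $\mathrm{NP}^{\mathrm{PP}}$.* As in Huang and Darwiche (2023), simulate the first circuit with deterministic nodes and fair coins. Use its output as the node $Z$ at the end of Appendix D. All three scores are then increasing affine functions of its acceptance probability.

*Hardness for $L^-$ when $\sigma\ne0$.* Take an instance of the second problem with $\mathbf z\in\{0,1\}^n$. Let $X$ be a fair coin. Add nodes $\mathbf Z=(Z_1,\dots,Z_n)$, each with the single parent $X$ and a uniform CPT. Add parentless fair coins $\mathbf S=(S_1,\dots,S_n)$, $\mathbf r$, $B$ and $B'$. Using deterministic gates of in-degree two, compute $Y=B\oplus O$, where

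$$O=\begin{cases}\varphi(\mathbf u,\ \mathbf Z\oplus\mathbf S,\ \mathbf r)&\text{if }X=1,\\ 0&\text{if }X=0\text{ and }\mathbf Z=\mathbf S,\\ B'&\text{if }X=0\text{ and }\mathbf Z\ne\mathbf S.\end{cases}$$

The coin $B$ makes $a=b=0$. The only mechanisms that the CPTs leave undetermined are those of the $Z_i$.

Let $\mathbf Z^0$ and $\mathbf Z^1$ be their values in the two worlds, and put $\mathbf z=\mathbf Z^0\oplus\mathbf Z^1$. Each compatible SCM induces a distribution on $\mathbf z$. Every point mass is attainable, by letting $Z_i$ be $z_iX$ plus a fair coin modulo two.

The event $\mathbf S=\mathbf Z^0$ has probability $2^{-n}$ and is independent of $(\mathbf z,\mathbf r)$. On this event, the two outcomes differ exactly when $\varphi(\mathbf u,\mathbf z,\mathbf r)=1$. Off this event, the coin $B'$ makes them differ with probability $1/2$. Therefore

$$c=\tfrac12+2^{-n}\Big(\mathbb E_{\mathbf z}\Pr_{\mathbf r}[\varphi(\mathbf u,\mathbf z,\mathbf r)=1]-\tfrac12\Big).$$

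If $\sigma<0$, use $\neg\varphi$ in the definition of $O$. For either sign of $\sigma$, equation (2) now gives

$$L^-(\mathbf u)=\frac{\gamma+\theta}{2}+\frac{\sigma}{4}+\frac{|\sigma|}{2^{n+1}}\Big(\min_{\mathbf z}\Pr_{\mathbf r}[\varphi(\mathbf u,\mathbf z,\mathbf r)=1]-\tfrac12\Big).$$

Some unit has a lower score above $(\gamma+\theta)/2+\sigma/4$ if and only if the given instance is positive. ∎
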